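# LOPSIDED LIMITS OF WALRASIANS: COUNTING THE AGENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a smooth economy with $m$ agents, the Jacobian of the excess supply is symmetric and positive semidefinite on a subspace of codimension at most $m$. We ask whether this persists in a continuously differentiable lopsided limit of Walrasians, when prices are positive, demands unique and budgets exhausted. For barter economies with bounded endowments it does, however irregular the agents. With arbitrary endowments and continuous indirect utilities, it persists with $2m$ in place of $m$. When price-dependent transfers are allowed, it persists at non-equilibrium prices for two agents with continuous indirect utilities, but it fails for fourteen agents once there are 31 goods. In fact, with smooth transfers and endowments allowed to grow, fourteen agents approximate every sufficiently small Lipschitz perturbation of a smooth, strongly monotone gradient field, whatever the number of goods.

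**Keywords:** lopsided convergence, Walrasian, Slutsky conditions, cyclic quasimonotonicity, transfers, Heisenberg group.

**AMS Classification:** 91B50, 91B42, 49J53, 58A17

## 1 Convergence of economies

Jofré and Wets [17, Definition 8.3] declare a sequence of economies convergent when their *Walrasians* $W^\nu(p,q)=\langle q,s^\nu(p)\rangle$ lop-converge, $s^\nu$ being the excess supply. The set of agents stays fixed along the sequence, but the definition only looks at their aggregate. Does the limit remember how many agents there were?

With $n$ goods, $n$ agents generate any continuous excess supply obeying Walras' law, away from the boundary of the price simplex [10]. Fewer agents leave a trace. If individual demands are differentiable and prices move in a direction that changes nobody's utility, only substitution effects remain. The Jacobian of $s$ is therefore symmetric and positive semidefinite on a subspace of codimension at most $m$, the number of agents. We write this as $\kappa\le m$; see Definition 2.2.

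For barter economies this condition goes back to Diewert [11] and to Geanakoplos and Polemarchakis [13]. For groups that redistribute income it is due to Browning and Chiappori [6] and Chiappori and Ekeland [8]. Local converses rest on the convex Darboux theorem of Ekeland and Nirenberg [12]; see also [7].

The usual derivation differentiates each agent's demand. Lopsided convergence controls no derivative, not even that of the aggregate. For a $C^1$ limit, under the standing assumptions of §2, we obtain the following.

- Limits of barter economies satisfy $\kappa\le m$ if the endowments are bounded. They satisfy $\kappa\le 2m$ for arbitrary endowments if the indirect utilities are continuous (Theorem 4.1).
- Limits of two-agent economies with transfers and continuous indirect utilities satisfy $\kappa\le2$ wherever $s\neq0$ (Theorem 5.2).
- Limits of fourteen-agent economies with smooth transfers and unrestricted endowments can have $\kappa\ge\lfloor (n-1)/2\rfloor$ everywhere (Theorem 6.2 and Example 6.3).

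For one agent, the passage from revealed preference to the Slutsky conditions is classical [16, 18]. For several agents we know of no earlier result of this type. We leave open whether the factor 2 is needed, and what happens with transfers when $3\le m\le13$.

The framework is set up in §2. A decomposition theorem, proved in §3, is applied to barter economies in §4. Transfers are the subject of §5 and §6.

## 2 Walrasians and the Slutsky index

Let $\Delta\subset\mathbb R^n$ be the price simplex, $d=n-1$ and $T=\{u\in\mathbb R^n\mid\sum_j u_j=0\}$. When convenient, $T$ and $\operatorname{aff}\Delta$ are identified isometrically with $\mathbb R^d$. Prices range over a nonempty, relatively open set $P\subset\operatorname{ri}\Delta$.

An *economy* has agents $a=1,\dots,m$ with survival sets $C_a\subset\mathbb R^n_+$, utilities $u_a:C_a\to\mathbb R$, endowments $e_a$, and *transfers* $\tau_a:P\to\mathbb R$ such that $\sum_a\tau_a=0$. We always assume that, for $p\in P$, the demand
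$$c_a(p)=\operatorname{argmax}\{u_a(x)\mid x\in C_a,\ \langle p,x\rangle\le\langle p,e_a\rangle+\tau_a(p)\}$$
exists, is unique and exhausts the budget. A *barter economy* is one without transfers, as in [17].

An economy is called *continuous* if the indirect utilities $v_a(p)=u_a(c_a(p))$ are continuous on $P$. This holds, for instance, when $C_a=\mathbb R^n_+$ and the utilities and transfers are continuous.

Put $s_a=e_a-c_a$ and $s=\sum_a s_a$, and let $\omega_a,\omega$ be their orthogonal projections on $T$. Walras' law $\langle p,s(p)\rangle=0$ gives
$$W(p,q)=\langle\omega(p),q-p\rangle,\qquad s(p)=\omega(p)-\langle\omega(p),p\rangle\mathbf 1,$$
where $\mathbf 1=(1,\dots,1)$. Utility maximization gives
$$\langle q,s_a(p)\rangle+\tau_a(q)\ge0\ \ (\text{resp. }>0)\quad\Longrightarrow\quad v_a(q)\ge v_a(p)\ \ (\text{resp. }>).\tag{2.1}$$
Indeed, $c_a(p)$ is then affordable at $q$. In the strict case it leaves some income unspent, so it differs from the unique maximizer $c_a(q)$.

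On $P\times\Delta$, *lop-convergence* of $W^\nu$ to a finite bifunction $W$ means the following [17, Definition 3.1]:

(a) for all $p^\nu\to p$ in $P$ and $q\in\Delta$, there are $q^\nu\to q$ in $\Delta$ with $\limsup_\nu W^\nu(p^\nu,q^\nu)\le W(p,q)$;

(b) for every $p\in P$, there are $p^\nu\to p$ with $\liminf_\nu W^\nu(p^\nu,q^\nu)\ge W(p,q)$ whenever $q^\nu\to q$ in $\Delta$.

Lop-convergence on $\Delta\times\Delta$ implies this. Ancillary tightness is automatic because $\Delta$ is compact.

**2.1 Proposition** (lop-convergence of Walrasians). *Walrasians $W^\nu$ lop-converge to $W$ on $P\times\Delta$ if and only if $W(p,q)=\langle q,s(p)\rangle$, where $s$ is continuous and $s^\nu\to s$ uniformly on compact subsets of $P$.*

**Proof.** Sufficiency is clear. For necessity, let $p^\nu\to p\in P$, and let $q_j^\nu$ be the sequences furnished by (a) for the vertices of $\Delta$. For large $\nu$, $p^\nu=\sum_j\mu_j^\nu q_j^\nu$ with $\mu_j^\nu\to p_j>0$. The numbers $\langle q_j^\nu,s^\nu(p^\nu)\rangle$ are bounded above and their $\mu^\nu$-weighted sum is zero. Hence $s^\nu(p^\nu)$ is bounded.

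By (a), each cluster point $\zeta$ satisfies $\langle\cdot,\zeta\rangle\le W(p,\cdot)$, and $\langle p,\zeta\rangle=0$. For a cluster point $\zeta^*$ along the sequence in (b), the inequality is an equality. Thus $\zeta\le\zeta^*$, and positivity of $p$ forces $\zeta=\zeta^*=:s(p)$. So $s^\nu$ converges continuously to $s$, which is equivalent to the assertion. $\square$

**2.2 Definition** (Slutsky index). *Let $\omega$ be a vector field on an open subset of $\mathbb R^d$, differentiable at $p$. A subspace $L\subset\omega(p)^\perp$ is admissible if the form $(u,u')\mapsto\langle D\omega(p)u,u'\rangle$ is symmetric and positive semidefinite on $L$. The index $\kappa(p)$ is the least codimension in $\mathbb R^d$ of an admissible subspace.*

Subspaces of admissible subspaces are admissible. When $\omega$ is $C^1$, compactness of the Grassmannian then shows that $\{\kappa\le m\}$ is closed.

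## 3 Sums of acyclic fields

A set of pairs $(p,\xi)\in\mathbb R^d\times\mathbb R^d$ is *acyclic*, or cyclically quasimonotone [9], if it contains no pairs $(p^1,\xi^1),\dots,(p^k,\xi^k)$ with
$$\langle\xi^i,p^{i+1}-p^i\rangle>0\quad\text{for all }i,\qquad p^{k+1}=p^1.$$
A vector field is acyclic if its graph is. Because the inequalities are strict, closures of acyclic sets and pointwise limits of acyclic fields are acyclic. By (2.1), the fields $\omega_a$ of a barter economy are acyclic.

If $A$ is an injective affine map, the pull-back $(DA)^\top\omega\circ A$ of an acyclic field is acyclic. Also, $DA$ carries subspaces admissible for the pull-back of a field to subspaces admissible for that field.

**3.1 Theorem** (index of a sum). *Let $\omega$ be a $C^1$ field on an open set $O\subset\mathbb R^d$. If $\omega=\omega_1+\dots+\omega_m$ with each $\omega_a:O\to\mathbb R^d$ acyclic, then $\kappa\le m$ on $O$. No regularity of the $\omega_a$ is required.*

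**Proof.** It suffices to find, in every ball of $O$, one point with $\kappa\le m$. We find it on a common indifference surface of the $\omega_a$.

*Step 1: localization.* By Baire's theorem, one of the sets $\{\max_a|\omega_a|\le k\}$ is dense in a smaller closed ball $B$. The closure of the graph of $(\omega_1,\dots,\omega_m)$ over that part of $B$ is a compact set $\Gamma\subset B\times(\mathbb R^d)^m$ projecting onto $B$. On $\Gamma$ one has $\sum_a\xi_a=\omega(p)$, and for each $a$ the pairs $(p,\xi_a)$ form an acyclic set. By Zorn's lemma, we may replace $\Gamma$ by a minimal compact subset projecting onto $B$. Write $\Gamma(p)$ for its fibers.

Choose $(\bar p,\bar\xi)\in\Gamma$ maximizing the rank $r$ of $(\bar\xi_1,\dots,\bar\xi_m)$. If $r=0$, then $\omega=0$ on $B$. If $r=d$, then $m\ge d$. Both cases are trivial.

Otherwise, relabel and choose linear coordinates $p=(x,y)\in\mathbb R^{d-r}\times\mathbb R^r$ in which $\langle\bar\xi_a,(x,y)\rangle=y_a$ for $a\le r$. By minimality, the part of $\Gamma$ where $\xi$ lies outside a given open neighborhood of $\bar\xi$ projects onto a proper compact subset of $B$. So, for any small $\varepsilon>0$, there is a cube $I\subset B$ such that
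$$|\langle\xi_a,(x,y)\rangle-y_a|\le\varepsilon\|(x,y)\|_\infty\quad\text{for all }(x,y),\ p\in I,\ \xi\in\Gamma(p),\ a\le r.\tag{3.1}$$
Translate so that $I=[-\rho,\rho]^d$. Over $I$, the vectors $\xi_1,\dots,\xi_r$ are independent. By maximality of $r$, their span contains every $\xi_a$.

*Step 2: the surface.* Fix $a\le r$. For $p,q\in I$, write $p\to q$ if $\langle\xi_a,q-p\rangle>0$ for some $\xi\in\Gamma(p)$. By (3.1), this holds whenever $y_a(q)-y_a(p)>\varepsilon\|q-p\|_\infty$.

Let $U_a$ be the set of points reached from $0$ in one or more steps. It is relatively open in $I$ and, by acyclicity, does not contain $0$. It is stable under increasing $y_a$, contains $I\cap\{y_a>\varepsilon\rho\}$ and misses $\{y_a<-\varepsilon\rho\}$. Hence
$$U_a=\{(x,y)\in I\mid y_a>\psi_a(x,y)\},$$
where $\psi_a$ is independent of $y_a$ and $|\psi_a|\le\varepsilon\rho$. The criterion for $p\to q$ shows that $\psi_a$ is $\varepsilon$-Lipschitz for $\|\cdot\|_\infty$.

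For each $x$, the contraction $y\mapsto(\psi_a(x,y))_{a\le r}$ has a fixed point $y(x)$. Put $G(x)=(x,y(x))$. No point $G(x')$ belongs to any $U_a$, whereas $(x,y(x)+t\mathbf 1)$ belongs to all of them for small $t>0$. Letting $t\searrow0$, compactness provides $\xi(x)\in\Gamma(G(x))$ with
$$\langle\xi_a(x),G(x')-G(x)\rangle\le0\quad\text{for all }x'\text{ and all }a\le r.\tag{3.2}$$

*Step 3: its regularity.* Let $w\in[1,2]^r$. For small $\varepsilon$, (3.1) makes $w$ a nonnegative combination of the $y$-parts of $\xi_1(x),\dots,\xi_r(x)$. The same combination of the inequalities (3.2) shows that $\langle w,y(\cdot)\rangle$ has an affine majorant that is exact at $x$. Since $x$ is arbitrary, $\langle w,y(\cdot)\rangle$ is concave. Each component of $G$ is thus a difference of concave functions.

Alexandrov's theorem [21, Theorems 13.2 and 13.51] provides a set $\mathcal D$ of full measure in $(-\rho,\rho)^{d-r}$ on which $G$ is differentiable, a point $x_0\in\mathcal D$, and a symmetric bilinear map $Q$ such that
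$$G(x_0+h)=G(x_0)+DG(x_0)h+\tfrac12Q(h,h)+o(|h|^2),$$
$$DG(x_0+h)=DG(x_0)+Q(h,\cdot)+o(|h|)\qquad(x_0+h\in\mathcal D).$$
For $x\in\mathcal D$, (3.2) shows that $\xi_1(x),\dots,\xi_r(x)$ are orthogonal to the range of $DG(x)$. By Step 1, so are all the $\xi_a(x)$, and so is $\omega(G(x))$.

*Step 4: its tangent space is admissible.* Put $p_0=G(x_0)$ and $A=DG(x_0)$. Given $u\neq0$, choose $x_k=x_0+t_ku_k\in\mathcal D$ with $t_k\searrow0$ and $u_k\to u$. Differentiating $\langle\omega(G(x)),DG(x)u'\rangle=0$ along this sequence yields
$$\langle D\omega(p_0)Au,Au'\rangle=-\langle\omega(p_0),Q(u,u')\rangle.\tag{3.3}$$
This proves symmetry on the range of $A$.

Along a subsequence, $\xi(x_k)\to\xi^*\in\Gamma(p_0)$, and every $\xi_a^*$ is orthogonal to the range of $A$. By the two expansions above, both
$$\langle\xi_a^*,G(x_k)-p_0\rangle\quad\text{and}\quad\langle\xi_a(x_k),p_0-G(x_k)\rangle$$
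equal $\frac12t_k^2\langle\xi_a^*,Q(u,u)\rangle+o(t_k^2)$. They cannot both be positive, so $\langle\xi_a^*,Q(u,u)\rangle\le0$ for every $a\le m$. Summing over $a$ and using (3.3) gives semidefiniteness. The range of $A$ is admissible and has codimension $r\le m$. $\square$

**3.2 Corollary** (pointwise limits). *Consider a sequence, or a net, of $m$-tuples of acyclic fields on $O$, eventually bounded at each point. If their sums converge pointwise to a $C^1$ field, that field has $\kappa\le m$.*

**Proof.** Take pointwise limits along an ultrafilter containing the tails, and apply Theorem 3.1. $\square$

## 4 Limits of barter economies

When endowments are unbounded, very large individual trades may cancel in the aggregate. To handle this we use Gromov's waist theorem [15, 19]: *a continuous map $S^k\to\mathbb R^m$, $m<k$, has a fiber whose $\varepsilon$-neighborhood has, for every $\varepsilon>0$, at least the volume of the $\varepsilon$-neighborhood of an equator $S^{k-m}$.*

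**4.1 Theorem** (persistence of the Slutsky conditions). *Suppose the Walrasians of barter economies with $m$ agents lop-converge on $P\times\Delta$, and the limiting excess supply is $C^1$.*

(a) *If the endowments are bounded, then $\kappa\le m$ on $P$.*

(b) *If the economies are continuous, then $\kappa\le2m$ on $P$, whatever the endowments.*

**Proof.** (a) One has $s_a^\nu(p)\le e_a^\nu$, and $\sum_a s_a^\nu(p)$ converges. So each $s_a^\nu(p)$ is bounded, and Corollary 3.2 applies.

(b) We may assume $2m<d$. Fix $\bar p\in P$ and $\rho>0$ with $\mathbb B(\bar p,3\rho)\subset P$. Apply the waist theorem to $(v_1^\nu,\dots,v_m^\nu)$ on the sphere of radius $\rho$ about $\bar p$. Along a subsequence, the resulting fibers $Z^\nu$ converge to a compact set $Z$ whose small $\varepsilon$-neighborhoods in the sphere have volume at least $c\varepsilon^m$, with $c>0$.

For a subset of the sphere lying in an affine space of dimension $j\ge1$, this volume is $O(\varepsilon^{d-j})$. Hence $Z$ contains affinely independent points $p_0,\dots,p_{d-m}$. Choose $p_i^\nu\in Z^\nu$ converging to $p_i$, and set
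$$A^\nu(\lambda)=p_0^\nu+\sum_{i=1}^{d-m}\lambda_i(p_0^\nu-p_i^\nu),\qquad\lambda_i>0,\quad\sum_i\lambda_i<1.$$

Let $q=A^\nu(\lambda)$. Since $v_a^\nu$ is constant on $Z^\nu$, (2.1) gives $\langle p_i^\nu,s_a^\nu(p_0^\nu)\rangle\le0$, with equality for $i=0$. Thus $\langle q,s_a^\nu(p_0^\nu)\rangle\ge0$, and $v_a^\nu(q)\ge v_a^\nu(p_0^\nu)=v_a^\nu(p_i^\nu)$. By (2.1) again,
$$\langle p_i^\nu,s_a^\nu(q)\rangle\le0\quad\text{for all }i\text{ and }a.$$
The sums over $a$ are bounded by Proposition 2.1, so each term is bounded.

The pull-backs of the $\omega_a^\nu$ by $A^\nu$, whose components are $\langle p_0^\nu-p_i^\nu,s_a^\nu(q)\rangle$, are therefore bounded. Their sums converge to the pull-back of $\omega$ by the injective map $\lim A^\nu$. Corollary 3.2 yields an admissible subspace for $\omega$ of dimension $d-2m$ at a point of $\mathbb B(\bar p,3\rho)$. Let $\rho\searrow0$. $\square$

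A violation of the differential condition thus shows up in finitely many observations, the kind of evidence considered by Brown and Matzkin [5], even when these are slightly inexact.

**4.2 Corollary** (finite refutation). *Let $s$ be $C^1$, obey Walras' law and have $\kappa>m$ somewhere in $P$. For every $\beta$ there are a finite set $F\subset P$ and $\delta>0$ such that no barter economy with $m$ agents and $|e_a|\le\beta$ has excess supply within $\delta$ of $s$ on $F$.*

**Proof.** Otherwise such economies form a net indexed by $(F,\delta)$, to which the proof of Theorem 4.1(a) applies. $\square$

**4.3 Example** (the bound $m$ is attained). *If $2m\le n-1$, a generic Cobb–Douglas economy with $m$ agents has $\kappa=m$ at a given price.*

**Detail.** Here $s_a(p)=e_a-\langle p,e_a\rangle b_a(p)$ with $b_a(p)=(\alpha_{aj}/p_j)_j$. Since $Db_a$ is diagonal, the skew part of $D\omega$ is a multiple of $\sum_a e_a\wedge b_a$. Generically this has rank $2m$ on $T$, and any subspace on which it vanishes has codimension at least $m$. $\square$

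## 5 Transfers between two agents

With transfers, the fields $\omega_a$ need not be acyclic. For two agents there is a substitute: the aggregate is acyclic on each level set of $v_1-v_2$, and such sets separate the space.

We need an envelope construction, which is that of Azagra, Le Gruyer and Mudarra [3].

**5.1 Lemma** (smooth envelopes). *Let $c>0$ and $q_i^\pm=\ell_i\pm c|\cdot-x_i|^2$, with $\ell_i$ affine. Let $S$ be a set of indices containing some $i$ such that $q_i^-\le q_j^+$ for all $j\in S$. Then*
$$h_S=\Big(\inf_{j\in S}q_j^++c|\cdot|^2\Big)^{**}-c|\cdot|^2$$
*has a $6c$-Lipschitz gradient, and is tangent to $\ell_i$ at $x_i$ for every such $i$.*

**Proof.** The function in parentheses has the affine minorant $q_i^-+c|\cdot|^2$, so $q_i^-\le h_S\le q_i^+$. Its conjugate is proper and is a supremum of quadratics with Hessian $I/(4c)$, hence strongly convex with that modulus. The biconjugate therefore has a $4c$-Lipschitz gradient [21, Proposition 12.60]. $\square$

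**5.2 Theorem** (two agents). *Suppose the Walrasians of continuous two-agent economies, with arbitrary transfers and endowments, lop-converge on $P\times\Delta$. Then $\kappa(\bar p)\le2$ at every $\bar p$ where the limiting excess supply is differentiable and nonzero.*

**Proof.** *Step 1: a linear model.* Walras' law gives $\omega(\bar p)\ne0$. Let $H=\omega(\bar p)^\perp\subset T$, and let $M:H\to H$ be the compression of $D\omega(\bar p)$. By Proposition 2.1, we can choose $\rho_\nu\to0$, $\rho_\nu>0$, with $\sup|\omega^\nu-\omega|=o(\rho_\nu)$ on a neighborhood of $\bar p$. For $z=(x,t)\in H\times\mathbb R$ put
$$A^\nu z=\bar p+\rho_\nu x+\rho_\nu^2\,t\,\omega(\bar p)/|\omega(\bar p)|^2.$$
Uniformly on bounded sets,
$$\rho_\nu^{-2}W^\nu(A^\nu z,A^\nu z')\to K(z,z'):=t'-t+\langle Mx,x'-x\rangle.$$

Let $f^\nu=(v_1^\nu-v_2^\nu)\circ A^\nu$. If $W^\nu(p,q)>0$, then (2.1) and $\tau_1^\nu+\tau_2^\nu=0$ show that some agent is strictly better off at $q$ than at $p$. If $v_1^\nu-v_2^\nu$ takes the same value at $p$ and $q$, both are. Consequently, a set-limit of level sets of the $f^\nu$, along any subsequence, contains no *positive cycle*, that is, no cycle with $K(z_i,z_{i+1})>0$ at every step.

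The form $\langle Mx,x\rangle$ has at most one negative eigenvalue. Otherwise it would be negative on a circle centered at $0$. That circle contains points $x^\nu$ with $f^\nu(x^\nu,0)=f^\nu(-x^\nu,0)$. Any cluster point $x$ gives the positive cycle $(x,0),(-x,0)$.

If $M$ is symmetric, we are done. Assume from now on that $\Omega(u,w)=\langle Mu,w\rangle-\langle Mw,u\rangle$ is not identically zero.

*Step 2: a separating set.* We claim that there is a closed set $\Sigma\subset H\times\mathbb R$ without positive cycles whose complement is a disjoint union of two nonempty open sets $U_\pm$. With $X$ the closed unit ball, put
$$\alpha^\nu(\delta)=\sup_{z\in X}\min_{X\cap\mathbb B(z,\delta)}f^\nu,\qquad\beta^\nu(\delta)=\inf_{z\in X}\max_{X\cap\mathbb B(z,\delta)}f^\nu.$$
When $\alpha^\nu(\delta)\le\beta^\nu(\delta)$, a single level set meets every $X\cap\mathbb B(z,\delta)$, $z\in X$. If this happens infinitely often for each $\delta>0$, then $X$ has no positive cycle, and we take $\Sigma=\partial X$.

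Otherwise, for some $\delta$ and all large $\nu$, choose $c^\nu$ with $\beta^\nu(\delta)<c^\nu<\alpha^\nu(\delta)$. Along a subsequence, $f^\nu>c^\nu$ on one fixed open ball, $f^\nu<c^\nu$ on another, and the sets $\{f^\nu=c^\nu\}$ converge to a closed set $\Sigma$. This set misses both balls and meets every path joining them. The claim follows.

*Step 3: a sweep by smooth graphs.* Since $\Sigma$ has no positive cycle, it carries a total order such that $K(z,z')>0$ implies $z\prec z'$. For $z=(x,t)\in\Sigma$, let $\ell_z(y)=t-\langle Mx,y-x\rangle$. If $z\preceq z'$, then $K(z',z)\le0$, and so
$$\ell_z(y)-\ell_{z'}(y)=K(z',z)+\langle M(x'-x),y-x\rangle\le c\,(|y-x|^2+|y-x'|^2)$$
with $c=2\|M\|$. Lemma 5.1, with $S=\{z'\mid z'\succeq z\}$, yields functions $h_z$ that are nondecreasing in $z$ and satisfy
$$h_z(x)=t,\qquad\nabla h_z(x)=-Mx.$$

Extend $\{h_z\}$ to a maximal chain $\mathcal C$, for the pointwise order, among the functions on $H$ with $6c$-Lipschitz gradient. Comparable functions that agree at a point have the same gradient there. Hence
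$$h\in\mathcal C,\quad(x,h(x))\in\Sigma\quad\Longrightarrow\quad\nabla h(x)=-Mx.\tag{5.1}$$

If $h\ge h_0$ in $\mathcal C$, then $|\nabla(h-h_0)|^2\le24c\,(h-h_0)$. By Arzelà–Ascoli, a nonempty subfamily bounded above at one point therefore has a finite pointwise supremum with $6c$-Lipschitz gradient. This supremum is comparable with every member of $\mathcal C$, so it lies in $\mathcal C$. The same holds for infima.

Maximality also excludes consecutive elements (insert their midpoint) and extreme elements (add $\pm1$). Thus $\mathcal C$ is connected in its order topology, and each evaluation $h\mapsto h(x)$ is continuous and maps $\mathcal C$ onto $\mathbb R$.

The sets $\{h\in\mathcal C\mid\operatorname{gph}h\cap U_\pm\ne\emptyset\}$ are accordingly open and nonempty. They cover $\mathcal C$, because a graph contained in $\Sigma$ would make $M$ symmetric by (5.1). So some $h\in\mathcal C$ has a graph meeting both $U_+$ and $U_-$.

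*Step 4: the rank of $\Omega$.* The set $O=\{x\mid(x,h(x))\in U_+\}$ is open, nonempty and not dense. By (5.1), the Lipschitz field $\theta(x)=Mx+\nabla h(x)$ vanishes on $\partial O$. Therefore $1_O\theta$ is Lipschitz, with derivative $1_O(M+D^2h)$ almost everywhere.

Viewed as a one-form, $1_O\theta$ has exterior derivative $1_O\Omega$, which must be closed. In the sense of distributions,
$$\Omega(w,w')\,\partial_u1_O+\Omega(w',u)\,\partial_w1_O+\Omega(u,w)\,\partial_{w'}1_O=0.\tag{5.2}$$
Suppose $\Omega$ had rank at least 4. Then every $u$ would admit $w,w'$ with $\Omega(u,w)=\Omega(u,w')=0\ne\Omega(w,w')$. By (5.2), $1_O$ would be constant almost everywhere, which is false. So $\Omega$ has rank 2.

*Step 5: the sign.* Let $N=\ker\Omega$. By (5.2), $\partial_u1_O=0$ for $u\in N$. Hence $\operatorname{cl}O$, the support of $1_O$, is invariant under $N$. So is its boundary, which is nonempty and contained in $\partial O$. It follows that the graph of $h$ over some coset $x+N$ lies in $\Sigma$.

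Integrating (5.1) along a segment $[y,y+u]\subset x+N$ shows that $K$ equals $-\frac12\langle Mu,u\rangle$ at the two corresponding points of $\Sigma$, taken in either order. Thus $\langle Mu,u\rangle\ge0$ on $N$.

By Step 1, $\langle Mu,u\rangle=\pi(u)^2-b(u)^2$ with $\pi$ a seminorm and $b$ linear. The Hahn–Banach theorem extends $b|_N$ to a linear $b'$ with $|b'|\le\pi$. The form is nonnegative on $\ker(b-b')$, hence on a hyperplane $L$ of $H$ containing $N$. Since $L/N$ is a line, $\Omega$ vanishes on $L$. So $L$ is admissible, and it has codimension 2 in $T$. $\square$

## 6 Transfers among fourteen agents

The preceding proof depends on separation, which has no counterpart in higher codimension. In fact, any Lipschitz field is normal, up to second order, to all fibers of some continuous map into $\mathbb R^6$.

Sets of large Hausdorff dimension on which a nonintegrable field agrees with the gradient of a $C^{1,1}$ function are known from Balogh [4]; see also [1]. What we need here is that such sets be the fibers of a continuous map into a space of *fixed* dimension.

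For $X=(\xi,z)$ with $\xi=(x,y)\in\mathbb R^d\times\mathbb R^d$ and $z\in\mathbb R$, put
$$r(X,X')=|\xi'-\xi|,\qquad V(X,X')=z'-z-\langle y,x'-x\rangle.$$
These are the horizontal and vertical displacements in the Heisenberg group. The dilation $\delta_\lambda(\xi,z)=(\lambda\xi,\lambda^2z)$ multiplies them by $\lambda$ and $\lambda^2$.

**6.1 Proposition** (a map with horizontal fibers). *For every $d$ there are $L\ge1$ and a continuous $\Phi:\mathbb R^{2d+1}\to\mathbb R^6$ such that*
$$\Phi(X)=\Phi(X')\quad\Longrightarrow\quad|V(X,X')|\le L\,r(X,X')^2.$$

**Proof.** We first build a map into the plane that immerses every vertical line, in the spirit of removal of singularities [14]. We then superpose its dilates as in Assouad's embedding theorem [2].

*One scale.* Choose a smooth $\chi$ with compact support in $(-1,1)^{2d}$ and $\sum_{\gamma\in\mathbb Z^{2d}}\chi(\xi-\gamma)^2=1$. Number the classes of $\mathbb Z^{2d}$ modulo 2 by $j(\gamma)\in\{1,\dots,4^d\}$. Writing $\gamma=(\gamma_1,\gamma_2)$, put
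$$b(X)=\sqrt2\sum_\gamma\chi(\xi-\gamma)\cos\big(j(\gamma)(z-\langle\gamma_2,x\rangle)\big).$$
At any $\xi$, the nonzero terms have distinct frequencies. As functions of $z$, therefore, $b$ and $b^2-1$ are $2\pi$-periodic with mean zero. The map
$$\Phi_0(\xi,z)=\frac1{2\pi}\int_0^{2\pi}\sigma\,(b,\,b^2-1)(\xi,z+\sigma)\,d\sigma$$
then satisfies $\partial_z\Phi_0=(b,b^2-1)$, a vector of length at least $\sqrt3/2$.

Between $X$ and $X'$, the quantity $z-\langle\gamma_2,x\rangle$ changes by $V+\langle y-\gamma_2,x'-x\rangle$. When $r\le1$, only a bounded number of $\gamma$ contribute at either point, and $|y-\gamma_2|$ is bounded for these. Since $b$ is bounded, it changes by $O(\min\{1,r+|V|\})$. A common vertical shift preserves $r$ and $V$, so
$$|\Phi_0(X')-\Phi_0(X)|\le C\min\{1,r+|V|\},\tag{6.1}$$
with $C$ depending only on $d$.

Moreover, $\partial_z\Phi_0$ is uniformly Lipschitz in $z$. Passing through the intermediate point $(\xi',z'-V)$, one finds $\mu_0\in(0,1]$ such that
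$$|\Phi_0(X')-\Phi_0(X)|\ge\tfrac12|V|-Cr\quad\text{if }|V|\le\mu_0.\tag{6.2}$$

*All scales.* For a large $\lambda$, define $\Phi=(\Phi^0,\Phi^1,\Phi^2)$ by
$$\Phi^i(X)=\sum_{k\in i+3\mathbb Z}\lambda^{-4k/5}\big[\Phi_0(\delta_{\lambda^k}X)-\Phi_0(0)\big].$$
By (6.1), the series converge locally uniformly.

Let $L=\lambda^4/\mu_0$, and suppose $|V|>Lr^2$. Choose $k$ with $\mu:=\lambda^{2k}|V|\in(\mu_0\lambda^{-2},\mu_0]$. Then $\lambda^kr\le\mu/\lambda$. For $i\equiv k\pmod 3$, apply (6.2) to the $k$th term and (6.1) to the others:
$$\lambda^{4k/5}|\Phi^i(X')-\Phi^i(X)|\ge\frac\mu2-\frac{C\mu}\lambda-C\sum_{l\ge1}\lambda^{-12l/5}-C\mu\sum_{l\ge1}\lambda^{12l/5}(\lambda^{-3l}+\lambda^{-6l}).$$
Since $\lambda^{-2}<\mu/\mu_0$, the right side is at least $\mu\,(\frac12-O(\lambda^{-2/5}))$. It is positive once $\lambda$ is large enough in terms of $d$. $\square$

It remains to share a six-parameter family of functions among agents who each respond to a single number, their income. This is a superposition problem of Kolmogorov–Ostrand type [20]. Seven pairs of agents solve it.

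**6.2 Theorem** (fourteen agents). *For every $n\ge2$ there is $\varepsilon_n>0$ with the following property. Let $\omega=\nabla\varphi+\theta$ on $\Delta$, where $\varphi$ is smooth with $D^2\varphi\ge I$ on $T$, and $\theta:\Delta\to T$ is $\varepsilon_n$-Lipschitz. Then $W(p,q)=\langle\omega(p),q-p\rangle$ is the uniform limit on $\operatorname{ri}\Delta\times\Delta$, hence the lop-limit, of the Walrasians of continuous economies with fourteen agents. These economies have $C_a=\mathbb R^n_+$, continuous concave nondecreasing utilities, and smooth demands and transfers. No bound on their endowments is asserted.*

**Proof.** Take $\varepsilon=\varepsilon_n=1/(1400L)$, with $L$ from Proposition 6.1, and fix $\eta>0$.

*Step 1: potentials on the fibers.* Let $\Psi(p)=\Phi(p,\theta(p)/\varepsilon,0)$. If $p,q$ lie in the same fiber of $\Psi$, then
$$|\langle\theta(p),q-p\rangle|\le2L\varepsilon|q-p|^2.$$
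The functions $\ell_p(y)=\langle\theta(p),y-p\rangle$ therefore satisfy
$$\ell_p(y)-\ell_q(y)\le2L\varepsilon|p-q|^2+\varepsilon|p-q||y-p|\le8L\varepsilon\,(|y-p|^2+|y-q|^2).$$
Lemma 5.1 and mollification give, for each fiber, a smooth $h$ with $\|D^2h\|\le48L\varepsilon$ and $|\nabla h-\theta|<\eta$ on that fiber. By compactness, the last inequality persists on the preimage of a neighborhood of the corresponding value of $\Psi$.

Triangulate $\mathbb R^6$ finely and consider the open vertex stars of the barycentric subdivision. Sorted by the dimension of the face whose barycenter is the vertex, they form seven families of disjoint sets. Pull them back by $\Psi$ and take a subordinate partition of unity.

This gives a finite smooth partition of unity $\{\psi_{ji}\}$ on $\Delta$, $j=1,\dots,7$, whose supports are disjoint for each fixed $j$. Each $\psi_{ji}$ comes with one of the functions above, say $h_{ji}$, and
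$$\Big|\sum_{j,i}\psi_{ji}\nabla h_{ji}-\theta\Big|<\eta\quad\text{on }\Delta.\tag{6.3}$$

*Step 2: two agents for each family.* Choose a smooth $\beta$ supported in $(-1,2)$, with $|\beta|\le2$ and $\beta(t)=t$ on $[0,1]$. Choose smooth functions $k_j$ on $\Delta$ with $k_j=3i$ on $\operatorname{supp}\psi_{ji}$. Put
$$w_j=\sum_i\psi_{ji},\qquad g_j(q,t)=\sum_i\beta(t-3i)\,h_{ji}(q).$$
Then
$$g_j(q,k_j(p)+w_j(p))-g_j(q,k_j(p))=\sum_i\psi_{ji}(p)\,h_{ji}(q).\tag{6.4}$$
Indeed, both sides vanish when $w_j(p)=0$. Otherwise $p$ lies in exactly one of the supports, and both sides equal $w_j(p)h_{ji}(q)$.

For the agents $a=(j,\pm)$ define
$$f_{j,+}(q,t)=\tfrac1{14}\varphi(q)+g_j(q,t),\qquad t_{j,+}=k_j+w_j,$$
$$f_{j,-}(q,t)=\tfrac1{14}\varphi(q)-g_j(q,-t),\qquad t_{j,-}=-k_j.$$
Each $f_a(\cdot,t)$ is convex because $96L\varepsilon<1/14$. Also $\sum_at_a=1$. By (6.3) and (6.4), $\sum_a\nabla_qf_a(p,t_a(p))$ is within $\eta$ of $\omega(p)$.

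*Step 3: balancing the transfers.* The $f_a$ and their derivatives are bounded on $\Delta\times\mathbb R$. For large $\Lambda$, the equation
$$14\Lambda\sigma=\sum_af_a(p,t_a(p)+\sigma)$$
has a unique solution $\sigma(p)$, which is smooth and uniformly $O(1/\Lambda)$. Put $\tilde t_a=t_a+\sigma$. Take $\Lambda$ so large that $\Lambda\ge1+|\partial_tf_a|+|\partial_t^2f_a|$ everywhere and
$$\Big|\sum_a\nabla_qf_a(p,\tilde t_a(p))-\omega(p)\Big|<2\eta.\tag{6.5}$$

Define expenditure functions
$$E_a(q,t)=R+\Lambda(t-\tfrac1{14})-f_a(q,t),$$
with $R>0$ so large that $E_a(q,\tilde t_a(p))>0$ for all $p,q\in\Delta$. Give agent $a$ the endowment $R\mathbf 1$ and the transfer $\tau_a(p)=E_a(p,\tilde t_a(p))-R$. By the choice of $\sigma$, the transfers sum to zero.

*Step 4: utilities.* Let $S_a(q,\cdot)$ be the inverse of the increasing bijection $E_a(q,\cdot)$ of $\mathbb R$, and put
$$u_a(x)=\min_{q\in\Delta}\ -\exp\big(-S_a(q,\langle q,x\rangle)\big).$$
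Since $|\partial_t^2E_a|\le\partial_tE_a$, each function $-\exp(-S_a(q,\cdot))$ is concave and increasing. So $u_a$ is continuous, concave and nondecreasing. Furthermore,
$$u_a(x)\ge-e^{-t}\quad\Longleftrightarrow\quad\langle q,x\rangle\ge E_a(q,t)\ \text{ for all }q\in\Delta.$$

Fix $p\in\operatorname{ri}\Delta$ and $t=\tilde t_a(p)$. The agent's income is $E_a(p,t)$. An affordable bundle has utility at least $-e^{-t}$ exactly when it defines an affine majorant of $E_a(\cdot,t)$ that is exact at $p$. As $E_a(\cdot,t)$ is smooth and concave, there is just one such vector, given by
$$\langle q,c_a(p)\rangle=E_a(p,t)-\langle\nabla_qf_a(p,t),q-p\rangle\qquad(q\in\Delta).$$
It is positive by the choice of $R$. It is therefore the unique demand, it exhausts the budget, and $v_a=-\exp(-\tilde t_a)$.

Finally, $\omega_a(p)=\nabla_qf_a(p,\tilde t_a(p))$. By (6.5), the Walrasian of this economy is uniformly within $2\eta\operatorname{diam}\Delta$ of $W$. Let $\eta\searrow0$. $\square$

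**6.3 Example** (a limit that forgets the number of agents). *Let $J$ be a skew map of $T$ of maximal rank with $\|J\|\le1$, let $p^\circ$ be the barycenter of $\Delta$, and take $\omega(p)=(I+\varepsilon_nJ)(p-p^\circ)$. Its Walrasian is a lop-limit of fourteen-agent economies with smooth transfers. Barter economies with bounded endowments need at least $\lfloor(n-1)/2\rfloor$ agents to approximate it. Continuous barter economies with arbitrary endowments need at least half as many.*

**Detail.** The skew part of $D\omega$ has rank $2\lfloor(n-1)/2\rfloor$, so $\kappa\ge\lfloor(n-1)/2\rfloor$ everywhere. Apply Theorems 6.2 and 4.1.

The approximating economies themselves have $\kappa\le14$. Indeed, on the common kernel of the differentials of the $\tilde t_a$, their Jacobian is $\sum_aD_q^2f_a$. Differentiating $\sum_a\tau_a=0$ shows that this kernel is orthogonal to their excess supply. So, for $n\ge31$, the Slutsky condition holds all along the sequence and fails at every price in the limit. $\square$
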